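# Partial identification of mediation effects without heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In partially linear mediation models with a randomized exposure and unmeasured mediator-outcome confounding, natural direct and indirect effects are identified when the exposure changes the variance of the mediator. When it does not, the known moment restrictions leave the mediator's coefficient arbitrary. We show that the model still bounds this coefficient. Its identified set is compact unless the exposure acts as a pure location shift, in which case it is the whole line, and every compact set occurs. Any change in the shape of the mediator distribution gives a closed-form bound on the error correlation, which is usually treated as a free sensitivity parameter. The bound is best possible given the mediator distribution and the second moments of the outcome. It can be estimated at the root-$n$ rate and yields bounded confidence intervals under homoscedasticity.

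KEY WORDS: Convex order; natural direct effect; natural indirect effect; partial identification; unmeasured confounding.

## 1 Introduction

Mediation analysis splits the effect of an exposure $A$ on an outcome $Y$ into a natural indirect effect (NIE), which passes through a mediator $M$, and a natural direct effect (NDE), which does not (Robins and Greenland, 1992; Pearl, 2001). Randomizing $A$ leaves the $M$-$Y$ relationship open to confounding, so the regression method of Baron and Kenny (1986) may be biased even in a trial. With measured covariates $X$ and unmeasured baseline covariates $U$, Fulcher et al. (2019) and Sun and Ye (2020) studied the model

$$E(Y\mid M,A,X,U)=\theta_1M+\theta_2A+g(X,U),\tag{1}$$

$$E(M\mid A,X,U)=\theta_3A+h(X,U),\tag{2}$$

$$A\perp U\mid X,\tag{3}$$

where $g$, $h$ and all distributions are unspecified. The NDE and NIE per unit of exposure are $\theta_2$ and $\theta_1\theta_3$. These authors showed that

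$$\operatorname{cov}(M,\,Y-\theta_1M\mid A,X)\ \text{ does not depend on }A.\tag{4}$$

Restriction (4) determines $\theta_1$ if $\operatorname{var}(M\mid A,X)$ varies with $A$. Otherwise it holds for every value of $\theta_1$ or for none.

### 1.1 Motivation and related work

Is this a failure of the model, or only of restriction (4)? An exposure with heterogeneous effects can change the skewness or the tails of the mediator while barely changing its variance. Estimators based on (4) are then weakly identified. Higher-order analogues of (4) are not available, because (1) and (2) restrict only conditional means.

Identification by heteroscedasticity was developed by Rigobon (2003), Lewbel (2012) and Tchetgen Tchetgen et al. (2021), among others. Methods that use other features of the distribution rely on other assumptions. Lewbel et al. (2024) and Kivva et al. (2025) use higher moments in linear systems with mutually independent latent components. Wang and Miao (2024) assume a light-tailed error and a bounded density ratio. Tian and Zhi (2026) derive moment inequalities from a change in the distribution of the first-stage error, given a control function common to the groups and a bound on its approximation error.

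Sensitivity analysis (Imai et al., 2010; Cinelli and Hazlett, 2020) converts an assumed strength of confounding into a range of effects, but leaves that strength to the analyst. To our knowledge, no bound on $\theta_1$ has been derived from (1)–(3) alone under homoscedasticity.

We determine exactly when such a bound exists and which sets can be identified sets. We then show that the distribution of the mediator limits the strength of confounding, and we compute the limit. The tool for this second part is the convex order. Its use for identification follows D'Haultfœuille et al. (2021, 2025), who applied it to rational expectations and to data combination.

Section 2 contains the identification results and section 3 treats inference. Section 4 gives examples. Section 5 removes assumption (2) and finds the exact identified set for a binary mediator. Section 6 discusses limitations, and proofs are in the Appendix.

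## 2 Notation and assumptions

Let $P$ be the law of $O=(Y,A,M,X)$. The variables $Y,A,M$ are real and integrable, $X$ is a random vector, and $A$ is not a function of $X$. Model (1)–(3) implies

$$E(M\mid A,X)=\theta_3A+h^*(X),\qquad E(Y\mid A,X)=\tau A+\tau_0(X),\tag{5}$$

where $\tau=\theta_2+\theta_1\theta_3$. We assume throughout that $P$ satisfies (5), which identifies $\theta_3$ and $\tau$. This is automatic for binary $A$ without covariates. Write

$$\tilde M=M-E(M\mid A,X),\qquad \tilde Y=Y-E(Y\mid A,X),\qquad R_t=\tilde Y-t\tilde M .$$

The *identified set* $\Theta(P)$ consists of all $t$ such that $P$ is the margin of a law of $(O,U)$ satisfying (1)–(3) with $\theta_1=t$.

As in Sun and Ye (2020), the causal interpretation rests on sequential ignorability given $(X,U)$. This places no further restriction on $P$, since potential mediators and outcomes can be generated from conditional quantile functions and independent uniform errors. The identified set for the pair (NDE, NIE) is therefore

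$$\{(\tau-t\theta_3,\ t\theta_3):t\in\Theta(P)\}.$$

It suffices to consider a scalar confounder.

**Lemma 1.** *A number $t$ belongs to $\Theta(P)$ if and only if there is an integrable variable $G$, jointly distributed with $O$, such that*

- (a) $G\perp A\mid X$;
- (b) $E(R_t\mid G,M,A,X)=G$;
- (c) $E(\tilde M\mid G,A,X)=E(\tilde M\mid G,X)$.

### 2.1 The identified set

Call $P$ a *pure shift* if

$$\big(\tilde M,\ E(\tilde Y\mid M,A,X)\big)\perp A\mid X.$$

In words, within each stratum of $X$ the exposure translates the mediator distribution and the regression curve of $Y$ on $M$ together, without changing the shape of either.

**Theorem 1.**

*(i) If $P$ is a pure shift, then $\Theta(P)=\mathbb R$. Otherwise $\Theta(P)$ is compact, possibly empty.*

*(ii) Every compact subset of $\mathbb R$ equals $\Theta(P)$ for some $P$ with binary $A$, no covariates, bounded $M$ and $Y$, and $\operatorname{var}(M\mid A=0)=\operatorname{var}(M\mid A=1)$.*

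Thus the possible identified sets are exactly the real line and the compact sets. If the data exclude one value of $\theta_1$, they exclude all sufficiently large values of either sign. By part (ii), a homoscedastic law may identify $\theta_1$ exactly, or up to two values, or up to a Cantor set.

The reason for part (i) is as follows. For very large $|t|$, the confounder has to cancel almost all of $t\tilde M$, so after rescaling it is almost equal to $\tilde M$. Randomization forces the confounder to have the same distribution in all arms, and $\tilde M$ inherits this property in the limit.

### 2.2 A bound on the strength of confounding

Assume now that $M$ and $Y$ have finite variances. The *Lorenz curve* of a mean-zero law with quantile function $Q$ is $L(p)=\int_0^pQ(u)\,du$. Let $L(p\mid a,x)$ be the Lorenz curve of $\tilde M$ given $(A,X)=(a,x)$, and define

$$L_*(p\mid x)=\operatorname*{ess\,sup}_{a}L(p\mid a,x),\qquad v_*(x)=\int_0^1\{\partial_pL_*(p\mid x)\}^2\,dp .$$

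The essential supremum refers to the law of $A$ given $X=x$. For two arms, $L_*$ is the larger of two curves.

**Theorem 2.**

*(i) Every $t\in\Theta(P)$ satisfies (4) with $\theta_1=t$, and almost surely*

$$\operatorname{cov}(M,Y-tM\mid A,X)^2\le v_*(X)\operatorname{var}(Y-tM\mid A,X).\tag{6}$$

*(ii) If $t$ satisfies (4) and (6), then $t\in\Theta(P')$ for a law $P'$ that shares with $P$ the law of $(M,A,X)$ and the conditional mean and covariance matrix of $(M,Y)$ given $(A,X)$.*

So (4)–(6) are all that the model implies about these features of the data. A pooled version is easier to use. Let

$$s^2=E(\tilde M^2),\qquad \beta=\frac{E(\tilde M\tilde Y)}{s^2},\qquad \sigma^2=E(R_\beta^2),\qquad \lambda=\frac{E\{v_*(X)\}}{s^2},$$

and suppose $s,\sigma>0$. Here $\beta$ is the regression coefficient that ignores $U$. Put $\rho(t)=\operatorname{corr}(\tilde M,R_t)$, so that $\rho(\theta_1)$ is the sensitivity parameter of Imai et al. (2010).

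**Corollary 1.** *We have $\lambda\le1$, with equality if and only if $\tilde M\perp A\mid X$. Every $t\in\Theta(P)$ satisfies $\rho(t)^2\le\lambda$. Equivalently,*

$$\Theta(P)\subset I(P):=\Big[\beta-\frac{\sigma}{s}\sqrt{\frac{\lambda}{1-\lambda}},\ \ \beta+\frac{\sigma}{s}\sqrt{\frac{\lambda}{1-\lambda}}\,\Big],\tag{7}$$

*where $I(P)=\mathbb R$ if $\lambda=1$. Every $t\in I(P)$ belongs to $\Theta(P')$ for a law $P'$ with the same law of $(M,A,X)$ and the same $E(Y\mid A,X)$, $\beta$ and $\sigma$.*

Formula (7) has the form of the familiar omitted-variable bound for a confounder that explains at most a fraction $\lambda$ of the residual variance of $M$ (Cinelli and Hazlett, 2020). The difference is that $\lambda$ is now a functional of the observed mediator distribution, and need not be assumed.

## 3 Inference

Consider $n$ independent observations from a completely randomized two-arm trial. Since $A\perp(X,U)$, we may absorb $X$ into $U$ and work without covariates. Any fixed functions of $X$ may first be subtracted from $M$ and $Y$, because this preserves (1)–(3).

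Let $\hat\beta,\hat\sigma,\hat s,\hat\lambda$ be the quantities above evaluated at the empirical law. The empirical Lorenz curves are piecewise linear and are obtained by sorting the mediator in each arm. Choose $\epsilon_n\to0$ with $n^{1/2}\epsilon_n\to\infty$. Let $\hat C$ be the interval (7) computed from $(\hat\beta,\hat\sigma,\hat s,\hat\lambda+\epsilon_n)$, with $\hat C=\mathbb R$ if $\hat\lambda+\epsilon_n\ge1$.

Fix $c,C>0$. Let $\mathcal P$ be the class of laws for which each arm has probability at least $c$, $E(M^6+Y^4)\le C$, and the covariance matrix of $(\tilde M,\tilde Y)$ has smallest eigenvalue at least $c$.

**Theorem 3.** *Uniformly over $\mathcal P$, $\hat\lambda-\lambda=O_p(n^{-1/2})$, and*

$$\inf_{P\in\mathcal P}P\{I(P)\subset\hat C\}\to1 .$$

*Along any sequence in $\mathcal P$ with $(1-\lambda)/\epsilon_n\to\infty$, the interval $\hat C$ is bounded with probability tending to one. At a fixed law with $0<\lambda<1$, its endpoints differ from those of $I(P)$ by $O_p(\epsilon_n)$.*

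No density is required, and the Lorenz curves may cross or touch in any manner.

In contrast, consider a confidence set of level $1-\alpha$ in the larger model defined by (4) and (5) alone. At a homoscedastic law in that model, it must cover each real number with probability at least $1-\alpha$. It is therefore unbounded with at least that probability (compare Dufour, 1997).

Since the coverage of $\hat C$ tends to one, it can be intersected with any confidence set based on (4) without loss of asymptotic coverage. The intersection keeps the precision available under strong heteroscedasticity and stays bounded when only the shape changes. Combining it with a confidence region for $(\tau,\theta_3)$ gives confidence sets for the NDE and NIE.

## 4 Examples

In each example $A$ is binary and there are no covariates.

**Example 1 (a change in skewness).** Let $W$ be standard exponential, and let $\tilde M$ be distributed as $W-1$ in one arm and as $1-W$ in the other. The variances are equal. The Lorenz curves are $(1-p)\log(1-p)$ and $p\log p$, and they cross only at $p=1/2$. Hence

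$$\lambda=2\int_{1/2}^1(1+\log p)^2\,dp=1-(\log2)^2\approx0.52 .$$

The bias of $\beta$ is at most about $1.04\,\sigma$, whatever the confounder.

**Example 2 (point identification).** Suppose the model holds and $Y-\theta_1M$ has exponential moments of all orders. Suppose $M$ has this property in arm 1 but not in arm 0, as with normal and exponential mediators of equal variance. Then $\Theta(P)=\{\theta_1\}$.

To see this, take $t\in\Theta(P)$ and $G$ as in Lemma 1. By (b) and Jensen's inequality, $G$ has all exponential moments in arm 1, and by (a) also in arm 0. So does $(\theta_1-t)\tilde M=G-E(R_{\theta_1}\mid G,M,A)$, which forces $t=\theta_1$. The tail conditions concern only the true law and are not imposed on competing explanations of the data.

**Example 3 (refutation under heteroscedasticity).** Let $(M,Y)$ be bivariate normal in arm $a$, with mediator variance $s_a^2$, regression slope $\beta_a$ and residual variance $\sigma_a^2$, where $0<s_0<s_1$. The moment equations of Sun and Ye (2020) always have a unique solution, so they cannot reject the model.

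At that solution the covariance in (4) is $(\beta_0-\beta_1)/(s_0^{-2}-s_1^{-2})$, and $v_*=s_0^2$. Inequality (6) becomes

$$(\beta_1-\beta_0)^2\le\sigma_1^2\,(s_0^{-2}-s_1^{-2}).$$

This condition is also sufficient for the model to hold, because the construction for Theorem 2(ii) returns $P'=P$ when a normal coupling is used.

## 5 Extensions

### 5.1 Exposure-confounder interaction in the mediator model

Assumption (2) forbids $U$ to modify the mean effect of $A$ on $M$. Let $\Theta^\circ(P)$ be the identified set under (1) and (3) only, with $P$ still satisfying (5). The formulas for the NDE and NIE are unchanged, but (4) need no longer hold.

**Proposition 1.** *Theorem 1 holds with $\Theta^\circ$ in place of $\Theta$. For binary $A$ without covariates, let $W_1$ be the 1-Wasserstein distance between the laws of $\tilde M$ in the two arms. Then for all $t\in\Theta^\circ(P)$ and $b\in\mathbb R$,*

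$$|t-b|\,W_1\le E(|R_b|\mid A=0)+E(|R_b|\mid A=1).$$

Thus dropping (2) can enlarge the identified set, but cannot make a bounded set unbounded.

### 5.2 Binary mediator

Let $A$ and $M$ be binary, without covariates, so that (2) is an additive risk model. Put $p_a=P(M=1\mid A=a)$ and suppose $0<p_0<p_1<1$. Define

$$d=p_1-p_0,\qquad q=\frac{p_0}{1-d},\qquad f_0=\frac{qd}{1-p_0},\qquad f_1=\frac q{p_1}.$$

Let $\beta_a=E(Y\mid M=1,A=a)-E(Y\mid M=0,A=a)$. Let $\Lambda_a$ be the Lorenz curve of the centered outcome in the cell $\{A=M=a\}$, and set

$$\Gamma_a=\frac{[\Lambda_a(f_a),\,-\Lambda_a(1-f_a)]}{f_a(1-f_a)} .$$

These intervals are trimming bounds of the kind used by Horowitz and Manski (1995).

**Proposition 2.** *A number $t$ belongs to $\Theta(P)$ if and only if, for some $\gamma\in\Gamma_0\cap\Gamma_1$,*

$$\beta_0=t+(1-f_0)\gamma,\qquad\beta_1=t+f_1\gamma.\tag{8}$$

Homoscedasticity here means $p_1=1-p_0$, so that $f_1=1-f_0=1/(2p_1)$. Then $\Theta(P)=\beta_0-(\Gamma_0\cap\Gamma_1)/(2p_1)$ if $\beta_0=\beta_1$, and it is empty otherwise. For instance, take $(p_0,p_1)=(0.2,0.8)$, equal slopes, and normal outcomes with variance $\sigma^2$ in every cell. The exact set is approximately $\beta\pm1.01\,\sigma$, while (7) gives $\beta\pm1.44\,\sigma$.

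## 6 Discussions

Heteroscedasticity is needed for the covariance restriction to be informative, but the underlying model needs much less. It bounds the mediation effects whenever the exposure does more than shift the mediator distribution and the regression curve.

The results have limits. The interval (7) is best possible for the summaries on which it is based, but the full outcome distribution can give a smaller set, as Example 2 and Proposition 2 show. We have no closed form for $\Theta(P)$ in general. The confidence interval is conservative and involves a tuning sequence, and we have not studied its finite-sample behavior. Finally, every result relies on the outcome model (1).

## Appendix

### Proof of Lemma 1

Suppose (1)–(3) hold with $\theta_1=t$, and put $G=g(X,U)-E\{g(X,U)\mid X\}$. Subtracting conditional means given $(A,X)$ from (1) and (2) gives

$$E(R_t\mid M,A,X,U)=G,\qquad E(\tilde M\mid A,X,U)=h(X,U)-h^*(X).$$

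Properties (a)–(c) follow from (3) and iterated expectations.

Conversely, take $U=G$. Property (a) is (3). By (5), property (b) gives (1) with $\theta_1=t$ and $\theta_2=\tau-t\theta_3$, and property (c) gives (2). ∎

### Proof of Theorem 1(i)

Throughout, $w$ ranges over bounded functions of $(A,X)$ with $E(w\mid X)=0$, and $f$ ranges over smooth functions with compact support. For integrable $Z$, we have $E(Z\mid A,X)=E(Z\mid X)$ if and only if $E(wZ)=0$ for all $w$. Hence

$$V\perp A\mid X\iff E\{wf(V)\}=0\ \text{ for all }w,f.\tag{A1}$$

If $V\perp A\mid X$, then also

$$E(Z\mid V,A,X)=E(Z\mid V,X)\iff E\{wf(V)Z\}=0\ \text{ for all }w,f.\tag{A2}$$

Indeed, for $H=E(Z\mid V,X)$ we have $E\{f(V)H\mid A,X\}=E\{f(V)Z\mid X\}$. So the right side of (A2) says that $E\{f(V)(Z-H)\mid A,X\}=0$ for all $f$, which is equivalent to the left side.

*Step 1: a pure shift has $\Theta(P)=\mathbb R$.* Take $G=E(\tilde Y\mid M,A,X)-t\tilde M$. Then (b) holds because $G$ is a function of $(M,A,X)$. Also $(G,\tilde M)\perp A\mid X$, which gives (a) and (c).

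*Step 2: $\Theta(P)$ is closed.* Let $t_n\in\Theta(P)$ converge to $t$, with corresponding variables $G_n$. By (b), $E|G_n|$ is bounded. Along a subsequence, $(O,G_n)$ therefore converges in law to some $(O,G)$ with $E|G|<\infty$.

For every $P$-integrable function $z$,

$$E\{z(O)f(G_n)\}\to E\{z(O)f(G)\}.$$

This holds for bounded continuous $z$, and it extends by approximation in $L^1(P)$ because the law of $O$ is fixed. By (A1) and (A2), properties (a)–(c) are equivalent to

$$E\{wf(G)\}=0,\qquad E\{u\,f(G)(\tilde Y-t\tilde M-G)\}=0,\qquad E\{wf(G)\tilde M\}=0$$

for all $w$, $f$ and bounded $u=u(M,A,X)$. Each identity passes to the limit, so $t\in\Theta(P)$.

*Step 3: if $\Theta(P)$ is unbounded, then $P$ is a pure shift.* Let $t_n\in\Theta(P)$ with $|t_n|\to\infty$, and put $Z_n=E(\tilde Y\mid G_n,M,A,X)$. As conditional expectations of $\tilde Y$, the $Z_n$ are uniformly integrable. By (b),

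$$\tilde M-Z_n/t_n=-G_n/t_n,$$

and by (a) this variable is independent of $A$ given $X$. Letting $n\to\infty$ in (A1) gives $\tilde M\perp A\mid X$.

Let $F$ be an antiderivative of $f$. It is bounded, so the two independence statements give

$$E\big[w\,t_n\{F(\tilde M)-F(\tilde M-Z_n/t_n)\}\big]=0 .$$

Since $f$ and $f'$ are bounded,

$$\big|t_n\{F(\tilde M)-F(\tilde M-Z_n/t_n)\}-f(\tilde M)Z_n\big|\le C_f|Z_n|\min(1,|Z_n/t_n|).$$

The mean of the right side tends to zero by uniform integrability. Moreover $E\{wf(\tilde M)Z_n\}=E\{wf(\tilde M)\tilde Y\}$ for every $n$, so this quantity is zero. By (A2), $E(\tilde Y\mid M,A,X)$ is a function of $(\tilde M,X)$. Thus $P$ is a pure shift. ∎

### Proof of Theorem 1(ii)

Take $P(A=1)=1/2$. For the empty set, let $M$ be uniform on $\{-1,0,1\}$ in both arms and let $Y=AM^2$. Property (b) forces $G=R_t$. Its variances in the two arms differ by $2/9$, contradicting (a).

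Now let $K$ be nonempty and compact, and fix $k>\max_{t\in K}|t|$. We place the data of arm 0 on or below the parabola $\phi(m)=-m^2/2$. For each gap in $K$, we add to arm 1 a point above the parabola that excludes exactly the slopes in that gap.

*Step 1: geometry.* Let $J$ range over the countably many components of $\mathbb R\setminus K$. Define

$$S_J=\{-k,k\}\cup\{-e:e\text{ is a finite endpoint of }J\},\qquad S=\textstyle\bigcup_JS_J .$$

The tangent to $\phi$ at $-e$ is $T_e(m)=em+e^2/2$, and $T_e\ge\phi$. Put

$$m_J=\begin{cases}-(b+c)/2,&J=(b,c),\\ -k-1,&J=(b,\infty),\\ k+1,&J=(-\infty,c).\end{cases}$$

Let $y_J=T_e(m_J)$ for a finite endpoint $e$ of $J$. For bounded $J$, both endpoints give $y_J=-bc/2$. The points $m_J$ are distinct and lie outside $S$. The line $\ell_{J,t}(m)=y_J+t(m-m_J)$ has two properties.

- (P1) If $t\in J$, then $\ell_{J,t}>\phi$ on $[-k,k]$.
- (P2) If $t\notin J$, then $\ell_{J,t}(-e)\le\phi(-e)$ for some finite endpoint $e$ of $J$.

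For bounded $J$, (P1) holds because $\min_m(\ell_{J,t}-\phi)=(t-b)(c-t)/2$. For unbounded $J$, it holds because $\ell_{J,t}(m)-T_e(m)=(t-e)(m-m_J)>0$ on $[-k,k]$. For (P2), use $\ell_{J,t}(-e)-\phi(-e)=(t-e)(-e-m_J)$, with $e=b$ if $t\le b$ and $e=c$ if $t\ge c$.

*Step 2: the observed law.* Let $\mu_0$ be a probability on $S$ with positive mass at every point, and let $y_0=-k^2-1$. Each $S_J$ has at least three points. So there is a signed measure $D_J$ on $S_J\cup\{m_J\}$ that has mass 1 at $m_J$ and annihilates $1$, $m$ and $m^2$. Put

$$\mu_1=\mu_0+\sum_J\eta_JD_J,\qquad N_0=y_0\mu_0,\qquad N_1=N_0+\sum_J\eta_Jy_JD_J .$$

In arm $a$, let $M$ have law $\mu_a$, and let $E\{Y1(M=m)\mid A=a\}=N_a\{m\}$. The permitted values of $Y$ are:

- $-B$ and $\phi(m)$, for $m\in S$ in arm 0;
- $-B$ and $B$, for $m\in S$ in arm 1;
- $y_J$ alone, for $m=m_J$, which occurs only in arm 1.

Step 4 chooses the constants $B$ and $\eta_J>0$ and shows that this defines a probability law $P$. The means of $M$, $M^2$ and $Y$ agree across arms. So $P$ is homoscedastic, and $R_t=Y-tM-c_t$ with the same constant $c_t$ in both arms.

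*Step 3: $\Theta(P)\subset K$.* Suppose $t\in J$ and $G$ satisfies (b). In arm 0, (P1) gives

$$G+c_t\le\max_{|m|\le k}\{\phi(m)-tm\}<y_J-tm_J .$$

In arm 1, $G+c_t=y_J-tm_J$ on the event $\{M=m_J\}$, which has probability $\eta_J>0$. So (a) fails.

*Step 4: $K\subset\Theta(P)$.* Fix $t\in K$. A *type* is a triple $(\alpha_0,\alpha_1,g)$, where $g$ is a number and $\alpha_0,\alpha_1$ are nonnegative measures with equal masses and equal first moments. It suffices to find countably many types such that, for $a=0,1$,

$$\sum\alpha_a=\mu_a,\qquad\sum(g+tm)\,\alpha_a=N_a,\tag{A3}$$

and such that $g+tm$ lies in the convex hull of the permitted values for $(a,m)$ whenever $\alpha_a\{m\}>0$.

Indeed, draw a type $U$ independently of $A$, with probability equal to its mass. Draw $M$ from the normalized $\alpha_A$, and draw $Y$ from the permitted values with mean $g+tM$. Then (1)–(3) hold with $\theta_1=t$. The observed law is $P$, because a law on two given points is determined by its mean.

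A signed measure $\alpha$ that annihilates $1$ and $m$, together with a number $g$, defines the type $(\alpha^-,\alpha^+,g)$. This type contributes $\alpha$ to $\mu_1-\mu_0$ and $(g+tm)\alpha$ to $N_1-N_0$. We use three such types for each $J$.

Choose $e$ by (P2). The point $-e$ lies strictly between $m_J$ and one of $\pm k$. Let $\zeta$ be the signed measure on these three points that annihilates $1$ and $m$ and has mass 1 at $m_J$. Its negative part sits at $-e$. Put $g_J=y_J-tm_J$, $g'=-2k^2$ and $g''=-2k^2-1$, and solve

$$\alpha'+\alpha''=D_J-\zeta,\qquad g'\alpha'+g''\alpha''=(y_J-tm)D_J-g_J\zeta .$$

Both right sides are supported on $S_J$ and annihilate $1$ and $m$, so the same is true of $\alpha'$ and $\alpha''$. The types defined by $(\eta_J\zeta,g_J)$, $(\eta_J\alpha',g')$ and $(\eta_J\alpha'',g'')$ together contribute $\eta_JD_J$ to $\mu_1-\mu_0$ and $\eta_Jy_JD_J$ to $N_1-N_0$.

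We check that their outcome means are permitted. In arm 0 these are at most $\phi(m)$, by (P2) for the first type, and because $g''+tm<g'+tm\le-k^2$ for the other two. At $m_J$ only the first type has mass, and its mean is $y_J$. All the means are bounded in absolute value by a constant that depends only on $k$. Take $B$ larger than this constant and than $|y_0|+1$.

The total variations of $\zeta,\alpha',\alpha''$ have sum at most some finite $C_J$, uniformly in $t\in K$. Let $\epsilon=1/(2B+1)$, choose $\epsilon_J>0$ with sum $\epsilon$, and set

$$\eta_J=\epsilon_J\,C_J^{-1}\min_{m\in S_J}\mu_0\{m\}.$$

Neither $B$ nor $\eta_J$ depends on $t$. At each $m\in S$, the types constructed so far use at most a fraction $\epsilon$ of $\mu_0\{m\}$. The remaining mass $\nu_m$ in arm 0 is therefore positive, and its required outcome mean $\bar y_m$ satisfies

$$|\bar y_m-y_0|\le 2B\epsilon/(1-\epsilon)=1 .$$

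Hence $\bar y_m\in[-B,\phi(m)]$. The same mass and mean remain in arm 1, since the differences between the arms have been accounted for exactly.

Adding the types $(\nu_m\delta_m,\nu_m\delta_m,\bar y_m-tm)$ for $m\in S$ gives (A3). This also shows that $\mu_1$ is a probability and that the conditional means in Step 2 are attainable. Thus $P$ is well defined and $\Theta(P)=K$. ∎

Adding multiples of $A$ to $M$ and $Y$ gives any desired $\theta_3$ and $\tau$ without changing $\Theta(P)$.

### Proof of Theorem 2

For mean-zero laws $\nu$ and $\mu$, the following are equivalent:

- $\nu$ is below $\mu$ in convex order, that is, $\int\psi\,d\nu\le\int\psi\,d\mu$ for every convex $\psi$;
- the Lorenz curve of $\nu$ is everywhere at least that of $\mu$;
- there are variables $H\sim\nu$ and $Z\sim\mu$ with $E(Z\mid H)=H$.

See Strassen (1965) and Shaked and Shanthikumar (2007, section 3.A). If the two laws depend measurably on a parameter, the coupling can be chosen measurably (Leskelä and Vihola, 2017).

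The function $L_*(\cdot\mid x)$ is convex, and it lies between $L(\cdot\mid a,x)$ and $0$ for almost every $a$. It is therefore the Lorenz curve of a mean-zero law $\mu_*(x)$, whose variance is $v_*(x)$. This is the largest law in convex order that lies below the law of $\tilde M$ in almost every arm, the lattice infimum of Kertz and Rösler (2000).

(i) Take $G$ from Lemma 1 and put $H=E(\tilde M\mid G,X)$. Given $(A,X)$, the law of $H$ depends only on $X$ by (a). It lies below the law of $\tilde M$ by (c) and Jensen's inequality. So it lies below $\mu_*(X)$, and $E(H^2\mid X)\le v_*(X)$. Next, (b), (c) and (a) give

$$E(\tilde MR_t\mid A,X)=E(\tilde MG\mid A,X)=E(HG\mid A,X)=E(HG\mid X),$$

which is (4). Finally, $E(G^2\mid X)=E(G^2\mid A,X)\le E(R_t^2\mid A,X)$. The Cauchy–Schwarz inequality now gives (6).

(ii) Draw $(A,X)$ as under $P$, and draw $H\sim\mu_*(X)$ independently of $A$ given $X$. Use a measurable coupling to draw $\tilde M$ with its original law given $(A,X)$ and with $E(\tilde M\mid H,A,X)=H$.

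Let $c(X)$ be the covariance in (4), and let $\kappa=c(X)/v_*(X)$. Where $v_*(X)=0$, (6) gives $c(X)=0$ and we set $\kappa=0$. With $\xi$ an independent standard normal variable, define

$$\tilde Y=t\tilde M+\kappa H+\{\operatorname{var}_P(R_t\mid A,X)-\kappa^2v_*(X)\}^{1/2}\xi .$$

The square root is real by (6). Add back the conditional means (5). The resulting law satisfies (1)–(3) with $U=H$ and $\theta_1=t$. Its conditional covariance of $\tilde M$ and $R_t$ is $\kappa v_*(X)=c(X)$, and its conditional variance of $R_t$ is the same as under $P$. ∎

### Proof of Corollary 1

In the coupling just used, $E(H^2)=\lambda s^2$ and $E(\tilde M-H)^2=(1-\lambda)s^2$. So $\lambda\le1$, and equality implies $\tilde M=H$ and hence $\tilde M\perp A\mid X$. Conversely, this independence makes the Lorenz curves coincide, so that $\lambda=1$.

For $t\in\Theta(P)$, take square roots in (6), take expectations, and apply the Cauchy–Schwarz inequality. This gives $\rho(t)^2\le\lambda$, which is equivalent to $t\in I(P)$ because

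$$\rho(t)^2=\frac{(t-\beta)^2s^2}{\sigma^2+(t-\beta)^2s^2}.$$

For $t\in I(P)$ and $\lambda>0$, use the same coupling and put

$$\tilde Y=t\tilde M+\frac{\beta-t}{\lambda}H+\Big\{\sigma^2-(t-\beta)^2s^2\frac{1-\lambda}{\lambda}\Big\}^{1/2}\xi .$$

Then $E(\tilde M\tilde Y)=\beta s^2$ and $E(R_t^2)=\sigma^2+(t-\beta)^2s^2$, so $\beta$ and $\sigma$ are preserved. If $\lambda=0$, then $t=\beta$ and we take $\tilde Y=\beta\tilde M+\sigma\xi$. ∎

### Proof of Theorem 3

All stochastic orders below are uniform over $\mathcal P$. Let $Q_a=L_a'$ and $Q_*=L_*'$, where $L_a$ is the Lorenz curve in arm $a$, and let hats denote empirical versions.

Suppose $D$ is absolutely continuous with $D(0)=D(1)=0$ and $D'\in L^2$. Fubini's theorem gives $\int D\,dQ_*=-\int D'Q_*\,dp$. Applying this to $D=\hat L_*-L_*$ and then to $D=|\hat L_a-L_a|$, we obtain

$$\begin{aligned}v_*-\hat v_*&\le2\int Q_*(Q_*-\hat Q_*)\,dp=2\int(\hat L_*-L_*)\,dQ_*\\&\le2\sum_a\int|\hat L_a-L_a|\,dQ_*\le2\sum_a\int|\hat Q_a-Q_a|\,|Q_*|\,dp .\end{aligned}$$

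By symmetry, the same bound holds for $\hat v_*-v_*$ with $\hat Q_*$ in place of $Q_*$.

Let $\omega(p)=\min(p,1-p)^{-1/6}$. Almost everywhere $|Q_*|\le\max_a|Q_a|$, and Markov's inequality gives $|Q_a|\le\{E(\tilde M^6\mid A=a)\}^{1/6}\omega$. The same statements hold for the empirical law, whose sixth moments are $O_p(1)$. Hence

$$|\hat v_*-v_*|\le O_p(1)\sum_a\int|\hat Q_a-Q_a|\,\omega\,dp .$$

Centering at the sample mean instead of the true mean contributes $O_p(n^{-1/2})$ to each integral. For the rest, let $F$ be the distribution function of $\tilde M$ in arm $a$, let $\hat F$ be its empirical version from $n_a$ observations, and put $\Omega(p)=\int_0^p\omega$. By Fubini's theorem,

$$\int|\hat F^{-1}-F^{-1}|\,\omega\,dp=\int|\Omega\{\hat F(m)\}-\Omega\{F(m)\}|\,dm .$$

We have $\omega(p)\le p^{-1/6}+(1-p)^{-1/6}$ and $|u^{5/6}-v^{5/6}|\le|u-v|v^{-1/6}$. Together these give $|\Omega(u)-\Omega(v)|\le3|u-v|\,\omega(v)$. Conditionally on $n_a$, the mean of the last display is therefore at most

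$$3n_a^{-1/2}\int\min\{F(m),1-F(m)\}^{1/3}\,dm .$$

This integral is uniformly bounded by the sixth-moment condition. Thus $\hat v_*-v_*=O_p(n^{-1/2})$.

By the fourth-moment bounds, the covariance matrix of $(\tilde M,\tilde Y)$ is estimated with error $O_p(n^{-1/2})$. Its eigenvalues are bounded away from zero and infinity, so $\hat\lambda-\lambda=O_p(n^{-1/2})$. The correlation $\rho(t)$ is a smooth function of this matrix and of the unit vector proportional to $(-t,1)$. Hence $\sup_t|\hat\rho(t)^2-\rho(t)^2|=O_p(n^{-1/2})$.

Now $I(P)=\{t:\rho(t)^2\le\lambda\}$ and $\hat C=\{t:\hat\rho(t)^2\le\hat\lambda+\epsilon_n\}$, so coverage follows from $n^{1/2}\epsilon_n\to\infty$. The last two claims follow from $\hat\lambda+\epsilon_n=\lambda+O_p(\epsilon_n)$ and formula (7). ∎

### Proof of Proposition 1

The proof of Lemma 1 shows that $\Theta^\circ(P)$ is characterized by (a) and (b). In the proof of Theorem 1, the closedness argument applies with the identity for (c) omitted. Step 3 of part (i), Step 3 of part (ii) and the example for the empty set use only (a) and (b). The remaining inclusions follow from $\Theta\subset\Theta^\circ$.

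For the inequality, let $t\ne b$ and $V=G/(b-t)$. By (b), $V-\tilde M=E(R_b\mid G,M,A)/(b-t)$. In arm $a$, the 1-Wasserstein distance between the laws of $V$ and $\tilde M$ is therefore at most $E(|R_b|\mid A=a)/|t-b|$. By (a), $V$ has the same law in both arms, and the triangle inequality gives the result. ∎

### Proof of Proposition 2

Suppose the model holds with $\theta_1=t$. Then $\theta_3=d$ and $0\le h(U)\le1-d$. Generate the data in the following order:

1. Draw $U$ and $A$ independently.
2. Draw $T$ from the Bernoulli law with mean $h(U)/(1-d)$.
3. Draw $M$ from the Bernoulli law with mean $(1-d)T+dA$.
4. Draw $Y$ from its original law given $(M,A,U)$.

This reproduces the law of $(O,U)$. Since $(M,A)\perp U\mid T$,

$$E(Y\mid M,A,T)=tM+\theta_2A+\gamma_0+\gamma T$$

for some constants $\gamma_0$ and $\gamma$, and $P(T=1)=q$.

The cell $\{A=0,M=1\}$ contains only $T=1$, and the cell $\{A=1,M=0\}$ contains only $T=0$. In the cell $\{A=M=a\}$, a fraction $f_a$ has $T=1$. This gives (8).

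Within the cell $\{A=M=a\}$, the covariance of $Y$ and $T$ is $f_a(1-f_a)\gamma$. Among binary variables with mean $f_a$, this covariance is smallest when $T=1$ on the lowest outcomes and largest when $T=1$ on the highest. The extreme values are $\Lambda_a(f_a)$ and $-\Lambda_a(1-f_a)$, and mixtures attain every value between them. Hence $\gamma\in\Gamma_a$.

Conversely, let $\gamma\in\Gamma_0\cap\Gamma_1$ satisfy (8). In the cell $\{A=M=a\}$, assign $T=1$ to a fraction $f_a$ so that the outcome means for $T=1$ and $T=0$ differ by $\gamma$. Label the other two cells as above. Then $P(T=1\mid A)=q$ and $E(M\mid T,A)=(1-d)T+dA$. By (8), $E(Y\mid M,A,T)-tM-\gamma T$ is constant within each arm. So (1)–(3) hold with $U=T$. ∎
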